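# Infinite hermitian matrices in an external field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits $N\to\infty$, at fixed matrix elements, of the measures $\exp \operatorname{tr}(-V_N(M)+AM)\,dM$ on complex hermitian matrices. The potentials $V_N$ are arbitrary and $A=\operatorname{diag}(a_i)$ is a fixed real sequence. These limits are mixtures of pure states, for which we find complete invariants for every such $A$. If $\sum(1+a_i^2)^{-1}$ diverges, the pure states are sums of gaussian and Wishart matrices. If it converges, a non-scalar pure state is determined by a renormalized spectrum and by zero, one or two real numbers, one for each end of the spectrum of $A$ at which $\sum 1/|a_i|$ diverges. We also determine the range of the invariants, except for one end point in one case.

## 1. Introduction.

A standard way to break the unitary invariance of a matrix ensemble is to couple it to a source:
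$$Z^{-1}\exp\operatorname{tr}\big(-V(M)+AM\big)\,dM .\tag{1.1}$$
(The usual factor $N$ is absorbed in $V$ and $A$.) Brézin and Hikami [2] solved the gaussian case. Zinn-Justin [1] showed that the determinant formulae hold for every $V$, with a view to finding which properties of the ensemble are independent of $V$. This question is usually asked of the local level statistics (see [3] and its references). Here we ask it of the matrix itself: given the field, which infinite random matrices can arise from (1.1)?

Let $A=\operatorname{diag}(a_i)_{i\in I}$, with $I$ countably infinite. For finite $S\subset I$, let $M_S$ be the corresponding corner of an infinite hermitian matrix $M$, and $\lambda^S$ its spectrum in increasing order. A *state* is a law $\omega$ for $M$ such that $e^{-\operatorname{tr}A_SM_S}\,\omega(dM_S)$ is unitarily invariant for every $S$. Convergence means convergence in law of every corner. Every limit of measures (1.1) is a state. Every state is a mixture of *pure*, that is extremal, states.

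Adding a constant to $A$ changes nothing, so we single out an index $0$ and take $a_0=0$.

For $A=0$ the pure states were found by Pickrell [4] and by Olshanski and Vershik [5]. States in a general field appear in Petrov and Tikhonov [6] as $\mathbf a$-Gibbs measures. They note that an arithmetic progression reduces to $A=0$ by a change of variables. Lattice analogues for arithmetic progressions were solved by Gorin [7] and by Cuenca and Gorin [8]. We treat an arbitrary sequence. For weak fields the classical answer persists.

**Theorem 1.** *Suppose $\sum(1+a_i^2)^{-1}=\infty$. The pure states are the laws of*
$$M=\gamma_1+\gamma_2A+\sqrt{\gamma_2}\,G+\sum_k\beta_k(\xi_k\xi_k^\dagger-1),\tag{1.2}$$
*where $\gamma_1$ and the $\beta_k$ are real, $\gamma_2\ge0$, $\sum\beta_k^2<\infty$, and $\beta_ka_i<1$ for all $k,i$. Here $G$ is a GUE matrix with entries of variance $1$, and the $\xi_{k,i}$ are centered complex gaussians of variance $(1-\beta_ka_i)^{-1}$, all independent.*

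*If $\sum(1+a_i^2)^{-1}<\infty$, a state (1.2) is pure only if it is scalar.*

Our main result concerns strong fields, $\sum(1+a_i^2)^{-1}<\infty$. We may then take $I$ to be an interval of $\mathbb Z$ on which $a_i$ is nondecreasing. An end of $I$ is *divergent* if $\sum1/|a_i|$ diverges at that end. Otherwise, in particular if it is finite, it is *convergent*. Let $\nu\in\{0,1,2\}$ be the number of divergent ends. If $\nu=1$ we assume that the upper end diverges, using the symmetry $(M,A)\to(-M,-A)$.

A *window* is a finite interval $W\subset I$ containing $0$. Put
$$L_W=\sum_{l\in W,\ a_l\ne0}\frac1{a_l}.$$
A *row* on $W$ is a nondecreasing real sequence $c=(c_j)_{j\in W}$. It stands for the measure (1.1) in the field $A_W$, conditioned to have spectrum $(c_j-L_W)$; this measure does not depend on $V$. For a row or a pure state put
$$m=E\,M_{00},\qquad \sigma=\log E\,e^{M_{00}-m}.$$
A *clamp* of a sequence $c$ is a sequence $(c\wedge D^+)\vee D^-$, with $D^\pm$ real. For a nondecreasing $c\in[-\infty,\infty]^I$ define
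$$m^*(c)=\lim_{W\uparrow I}\ \sup_{D\in\mathbb R}\ m(c|_W\wedge D)\qquad(\nu=1,\ \text{all }c_j>-\infty),$$
$$\sigma^*(c,m)=\lim_{W\uparrow I}\ \sup\{\sigma(y):\ y\text{ a clamp of }c|_W,\ m(y)=m\}\qquad(\nu=2).$$
We shall see that these limits exist. They may be infinite.

**Theorem 2.** *Suppose $\sum(1+a_i^2)^{-1}<\infty$. The pure states are exactly the limits of rows on windows increasing to $I$. They correspond bijectively to the following data, where $c$ is always nondecreasing.*

* *$\nu=0$: the sequences $c\in\mathbb R^I$.*
* *$\nu=1$: the pairs $(c,m)$ with $c\in(-\infty,\infty]^I$ and $m$ real, such that either $m<m^*(c)$, or $m=m^*(c)$ and all $c_j$ are finite.*
* *$\nu=2$: the scalar matrices, and triples $(c,m,\sigma)$ with $c\in[-\infty,\infty]^I$ and $m$ real. For given $(c,m)$, $\sigma$ runs over $(0,\sigma^*)$ or $(0,\sigma^*]$. It runs over the latter if all $c_j$ are finite.*

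*Rows $c^N$ converge to a given pure state if and only if $c_j^N\to c_j$ for all $j$, $m(c^N)\to m$ (when $\nu\ge1$), and $\sigma(c^N)\to\sigma$ (when $\nu=2$). For $\nu=2$ and the scalar matrix $m$, the condition is instead $m(c^N)\to m$ and $\sigma(c^N)\to0$.*

Apart from this scalar case, $c_j$ is the almost sure limit of $\lambda_j^W+L_W$ along any increasing sequence of windows exhausting $I$. Thus the levels freeze in a strong field. When $\nu\ge1$, however, they do not determine the state: each divergent end exerts a pressure, which is a free parameter.

Section 2 recalls the invariant case, and section 3 collects exact relations at finite $N$. Theorem 1 is proved in section 4. Section 5 contains the key step, a way of eliminating one level with an error of order $a_n^{-2}$, uniformly in the spectrum. Theorem 2 is proved in section 6, and section 7 gives examples.

## 2. The $U(\infty)$-invariant case and the ergodic method.

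We shall use the following result [4,5]. A $U(\infty)$-invariant law is pure if and only if its diagonal elements are independent. The pure laws are given by (1.2) with $A=0$, so that
$$F(z)\equiv E\,e^{zM_{00}}=e^{\gamma_1z+\gamma_2z^2/2}\prod_k\frac{e^{-\beta_kz}}{1-\beta_kz}.\tag{2.1}$$
For real $z$ the expectation is finite exactly when all $\beta_kz<1$.

The first step of the method of [5] works in any field. Call *orbital measure* with spectrum $x$ the law of $M=U\operatorname{diag}(x)U^\dagger$, where $U$ has density proportional to $e^{\operatorname{tr}AM}$ with respect to Haar measure. A law is a state exactly when each $M_S$ is orbital given $\lambda^S$. Orbital measures depend continuously on $x$, so this property passes to limits. The conditional law of $M_S$ is unchanged if we also condition on other $U(S)$-invariant quantities, such as $\lambda^{S'}$ for $S'\supset S$, or $M_{ii}$ for $i\notin S$.

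Let $S_N\uparrow I$. Conditioning a state on a tail event of $(\lambda^{S_N})$ gives a state, so this tail is trivial in a pure state. By the reverse martingale theorem, *a pure state is almost surely the limit of the orbital measures with spectra $\lambda^{S_N}$.* The decomposition of a general state into pure ones is standard [9].

An orbital measure with distinct $x_j$ is the limit of (1.1) for $V(\lambda)=K\prod_j(\lambda-x_j)^2$ as $K\to\infty$, since the Vandermonde factor leaves one eigenvalue in each well. So every pure state is a limit of measures (1.1) with polynomial potentials.

## 3. Exact relations at finite $N$.

For $a,x\in\mathbb R^N$, the orbital measure has the partition function [10]
$$H(a;x)=\prod_{k<N}k!\ \frac{\det(e^{a_ix_j})}{\Delta(a)\Delta(x)}.\tag{3.1}$$
It is positive, analytic, and symmetric in $a$ and in $x$. Coinciding values are always treated by continuity. We write $a\cup t$ and $a\setminus a_i$ for adding or removing one entry, and put
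$$m_i=\partial_{a_i}\log H=E\,M_{ii},\qquad C_{il}=-\partial_{a_l}m_i=-\operatorname{Cov}(M_{ii},M_{ll}),\qquad P_{ij}=\partial_{x_j}m_i .$$
Since $\operatorname{tr}M$ is fixed, and a shift of $x$ shifts $M$,
$$\sum_{l\ne i}C_{il}=\operatorname{Var}M_{ii},\qquad\sum_jP_{ij}=1.\tag{3.2}$$

Order the indices in any way, and let $\lambda^1,\dots,\lambda^N=x$ be the spectra of the successive corners. For $a=0$ this pattern is uniform on the polytope of interlacing arrays [11]. In general its density is proportional to $\exp\sum_ka_k(|\lambda^k|-|\lambda^{k-1}|)$, where $|\cdot|$ is the sum of the entries. Interlacing is preserved by entrywise maxima and minima. The FKG and Holley inequalities [12] and Prékopa's theorem therefore give:

**(a)** Increasing functions of the pattern are nonnegatively correlated.

**(b)** The pattern is stochastically increasing in $x$.

**(c)** Each $M_{ii}$ has a log-concave law.

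A log-concave tail is bounded beyond any two points by its exponential extrapolation. So by (c), if $M_{ii}$ converges in law, then $Ee^{zM_{ii}}$ converges in the interior of the domain of the limiting transform. This interior contains $0$.

The first diagonal element is increasing in the pattern and the last is decreasing. By (a), $C_{il}\ge0$ for $i\ne l$. (For related lattice inequalities see [14].)

We next need two bilinear identities. They are forms of the Fay and Toda equations satisfied by (3.1), cf. [13].

As a function of $s=a_i$ and $t=a_l$, $H$ has the form $h(s,t)/(s-t)$ with $h=f(s)g(t)-g(s)f(t)$. One checks that $hh_{st}-h_sh_t=H(s,s)H(t,t)$, whence
$$\theta_{il}\equiv(a_i-a_l)^2C_{il}=1-\frac{H(s,s)H(t,t)}{H(s,t)^2}\in[0,1).\tag{3.3}$$
Now border the determinant in (3.1) by the derivatives of row $i$ and of column $j$. The Desnanot–Jacobi identity gives
$$P_{ij}=\frac1N\,\frac{H(a\setminus a_i;\,x\setminus x_j)\;H(a\cup a_i;\,x\cup x_j)}{H(a;x)^2}>0 .\tag{3.4}$$

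Two inequalities follow. The first is
$$\theta_{ij}\le\theta_{il}\qquad\text{if }a_j\text{ lies between }a_i\text{ and }a_l.\tag{3.5}$$
Indeed, let $(a_i,a_j,a_l)=(s,t,u)$ with $s\le t\le u$. Then
$$\frac{1-\theta_{il}}{1-\theta_{ij}}=\frac{H(t,u,u)}{H(t,u,t)}\Big/\frac{H(s,s,u)}{H(s,s,t)}\le1,$$
because the mixed derivatives of $\log H$ in the fields are nonpositive. The reverse order is symmetric.

The second compares two sizes. If $w\ge\max x$ and $t>a_i$, then
$$0\le m_i(a\cup t;\,x\cup w)-m_i(a;x)\le\frac1{t-a_i},\tag{3.6}$$
and the left inequality holds for all $t$. To see this, put $t$ last in the pattern. As $t\to\infty$ the next-to-last spectrum concentrates on $x$, so the difference tends to $0$. Its derivative in $t$ is nonpositive, and at least $-(t-a_i)^{-2}$ by (3.3).

There is a mirror inequality for $w\le\min x$ and $t<a_i$. Applying both repeatedly, with $a$ and $x$ in increasing order, we get
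$$\big|m_j-\text{average of }\{x_l:a_l=a_j\}\big|\le\sum_{l:\,a_l\ne a_j}\frac1{|a_l-a_j|}.\tag{3.7}$$

## 4. Weak fields.

We prove Theorem 1. Suppose $\sum(1+a_i^2)^{-1}=\infty$, and let $\omega$ be a limit of orbital measures. By (c), moments converge. Hence in $\omega$ we have $C_{il}\ge0$, $\sum_{l\ne i}C_{il}\le\operatorname{Var}M_{ii}<\infty$, and (3.5).

*Some $C_{ij}$ vanishes.* If the field takes one value infinitely often, the corresponding $C_{ij}$ are equal by symmetry, hence zero. Otherwise choose $a_i<a_j<a_k$. The series diverges over $\{a_l\ge a_j\}$ or over $\{a_l\le a_j\}$, say the first. Then
$$\theta_{ij}\sum_{l:\,a_l\ge a_j}(a_l-a_i)^{-2}\le\sum_{l\ne i}C_{il}<\infty$$
forces $C_{ij}=0$.

*If $C_{ij}=0$, then $M_{ii}$ is independent of $M_S$ whenever $i\notin S$.* We may assume $j\in S$. Let $h(\lambda^S)=m_j(a_S;\lambda^S)$, so that $\operatorname{Cov}(M_{ii},h)=-C_{ij}=0$. Take a 1-Lipschitz function $f$ and a smooth, compactly supported $g(\lambda^S)$. By (3.4), $h\pm\epsilon g$ is increasing for small $\epsilon$. Order the pattern with $S$ first and $i$ last. By (a), after passing to the limit, the four covariances
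$$\operatorname{Cov}\big(M_{ii}\pm f(M_{ii}),\ h\pm\epsilon g\big)$$
are nonpositive. Their sum is zero, so each is zero, and $\operatorname{Cov}(f(M_{ii}),g)=0$. Thus $M_{ii}$ is independent of $\lambda^S$, and hence of $M_S$.

In particular $C_{il}=0$ for all $l\ne i$, and the same conclusion then applies to every $M_{ll}$.

Put $\varphi_i(z)=Ee^{(z-a_i)M_{ii}}$ and $F=\varphi_0$. In any state, $E\exp\sum_{i\in S}(z_i-a_i)M_{ii}$ is symmetric in the $z_i$. Therefore $F(z)\varphi_i(z')=F(z')\varphi_i(z)$, which gives $F(a_i)<\infty$ and $\varphi_i=F/F(a_i)$. The measures
$$\prod_{i\in S}F(a_i)\ e^{-\operatorname{tr}A_SM_S}\,\omega(dM_S)$$
are then consistent invariant probability measures with independent diagonal. By section 2, $F$ has the form (2.1). Restoring the factor $e^{\operatorname{tr}AM}$ gives (1.2).

Conversely, the law $\omega_F$ of (1.2) is a state, so it is a mixture $\int\omega_{F'}\,\pi(dF')$. For a fixed $i\ne0$ and small $z,z'$,
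$$\frac{F(z)F(z')}{F(a_i)}=\int F'(z)F'(z')\,\frac{\pi(dF')}{F'(a_i)}.$$
Comparing $(z,z)$, $(z,0)$ and $(0,0)$ gives equality in the Cauchy–Schwarz inequality. So $F'=F$ almost surely, and $\omega_F$ is pure.

Finally, suppose the series converges. By (3.3) and dominated convergence, the first equality in (3.2) holds in every pure state. A pure state with independent diagonal then has $\operatorname{Var}M_{00}=0$, which in (1.2) means that $M$ is scalar. ∎

## 5. Strong fields: elimination of levels.

From now on $\sum(1+a_i^2)^{-1}<\infty$, and sequences of rows live on windows tending to $I$. A *tilt* is a field $a'$ that differs from $a$ at finitely many places. For a row $c$ on $W$ put
$$\bar m_i(a';c)=m_i(a'_W;c)-L_W .$$
These are the derivatives of the convex function $\log E\exp\sum(a_i'-a_i)M_{ii}$. They increase with $c$, and they are 1-Lipschitz in $c$ for the sup norm, by (3.2) and (3.4). Writing $\bar m_0(z)$ for the tilt $a_0\to z$, we have
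$$m=\bar m_0(0),\qquad\sigma=\int_0^1\big(\bar m_0(z)-\bar m_0(0)\big)\,dz.\tag{5.1}$$

By (3.6), deleting the top label $n$ of a row changes $\bar m_i$ by $O(1/a_n)$. At a divergent end these errors are not summable. The next lemma shows that lowering the highest remaining levels cancels the error to first order, for all $i$ and all tilts at once.

**Lemma 1.** *Let $c$ be a row on $W$, and $n=\max W$, with $a_n>0$. There is a real $D$ such that the row $c'=c\wedge D$ on $W\setminus\{n\}$ has $m(c')=m(c)$ and the following property.*

*Let $S\subset W\setminus\{n\}$ be a window and $a'$ a tilt equal to $a$ outside $S$. Let $J$ be a compact interval containing the values of $a$ and $a'$ on $S$, with $\max J<a_n$. Then*
$$|\bar m_i(a';c')-\bar m_i(a';c)|\le K a_n^{-2}\qquad(i\in S).$$
*The constant $K$ depends only on $|S|$, on $J$, and on a positive lower bound for $a_n-\max J$.*

*Proof.* Replace $a_n$ by a variable $t\ge a_n$, and let $b$ be the field on $W$ so obtained from $a'$. For $D\le c_n$ let $x=c\wedge D$, and put
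$$u(t,D)=m_i(b;x)-\frac1{t-b_i}.$$
Let $u_0$ be the same function for $i=0$ and $a'=a$. Let $k$ be the multiplicity of $D$ in $x$. Except at finitely many $D$, (3.3) and (3.4) give
$$\partial_tu=\frac{H((b\setminus b_i)\cup t;x)\,H((b\setminus t)\cup b_i;x)}{(t-b_i)^2H(b;x)^2},\qquad
\partial_Du=\frac k{|W|}\,\frac{H(b\setminus b_i;x\setminus D)\,H(b\cup b_i;x\cup D)}{H(b;x)^2}.$$
Both are positive, and $\partial_tu\le(t-b_i)^{-2}$. With $Q(\alpha;y)=H(\alpha\cup t;y\cup D)/H(\alpha;y)$, their ratio is
$$r\equiv\frac{\partial_tu}{\partial_Du}=\frac{|W|}{k\,(t-b_i)^2}\ \frac{Q(b\setminus b_i;\,x\setminus D)}{Q((b\setminus t)\cup b_i;\,x)} .\tag{5.2}$$

Since $D$ is the largest entry of $x$, (3.6) says that $0\le\partial_{\alpha_l}\log Q\le(t-\alpha_l)^{-1}$ whenever $\alpha_l<t$. To pass from $r$ to the corresponding ratio $r_0$ for $u_0$, one moves at most $2|S|$ arguments of the two functions $Q$ inside $J$, and also the $b_i$ in the prefactor. Hence
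$$\Big|\log\frac{r_0}r\Big|\le\frac{(2|S|+2)\,|J|}{t-\max J}.\tag{5.3}$$

Define $D(t)$ by $u_0(t,D(t))=u_0(a_n,c_n)$. This is possible because $u_0$ is strictly increasing in both variables and $u_0\le D$. The function $D(t)$ is decreasing, piecewise smooth and bounded below, with $D'=-r_0$. It does not depend on $i$ or $a'$. Along this curve, by (5.3),
$$\frac{du}{dt}=\partial_tu\,\Big(1-\frac{r_0}r\Big)=O(t^{-3}),$$
so the total change of $u$ is $O(a_n^{-2})$.

Take $D=D(\infty)$. By (3.6), $u$ tends to $m_i(a'_{W\setminus\{n\}};c')$. Thus $\bar m_i(a';c)-\bar m_i(a';c')$ equals $(a_n-a_i')^{-1}-a_n^{-1}$ minus the total change of $u$. Both terms are $O(a_n^{-2})$, and both vanish for $i=0$, $a'=a$. ∎

We can now *reduce* a row from $W$ to a smaller window $V$. Remove the labels one at a time, first at the top and then at the bottom. At a divergent end use Lemma 1 or its mirror image. At a convergent end simply delete the label. The reduced row is $c|_V$ if $\nu=0$, has the form $c|_V\wedge D$ if $\nu=1$, and is a clamp of $c|_V$ if $\nu=2$.

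If $S\subset V$ and $a_l\notin J$ for all $l\notin V$, the change in $\bar m_i(a')$ is at most
$$\varepsilon(V)=K\Big(\sum_{l\notin V,\ \rm divergent\ ends}a_l^{-2}+\sum_{l\notin V,\ \rm convergent\ ends}|a_l|^{-1}\Big).\tag{5.4}$$
This bound is uniform in $W$ and $c$. For fixed $S$ and $J$ it tends to $0$ as $V\uparrow I$. By (5.1), a bound of the same form holds for $\sigma$. When $\nu=2$, $m$ is exactly preserved.

Call $V$ *closed* if no value of $a$ occurs both inside and outside $V$.

**Lemma 2.** *A sequence of rows is tight if and only if its reductions to each large closed window are bounded. If it converges to $\omega$, all exponential moments converge. Any other sequence of rows converges to $\omega$ if and only if all its $\bar m_i(a')$ converge to those of $\omega$.*

*Proof.* Suppose the sequence is tight. By (c), the $\bar m_i(a')$ with $i\in V$ are bounded for small tilts on $V$. Choose such a tilt strictly increasing on $V$. Then (5.4) with $S=V$, and (3.7), bound the reduced rows.

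Conversely, if the reduced rows are bounded, (5.4) bounds all $\bar m_i(a')$ locally uniformly in $a'$. This bounds all exponential moments of the diagonal. By unitary invariance, $Ee^{\operatorname{tr}BM_S}$ is such a moment, with $a'_S$ equal to the spectrum of $A_S+B$. The remaining assertions follow from the continuity theorem for Laplace transforms. ∎

**Lemma 3.** *Every limit $\omega$ of rows is pure.*

*Proof.* Let $S\subset V\subset W$, and let $f(\lambda^S)$ be bounded and 1-Lipschitz for the $\ell^1$ norm. For a row on $W$ put $g_V=E[f\,|\,\lambda^V]$ and $h=E[\operatorname{tr}M_S\,|\,\lambda^V]$. By (b), the functions $h\pm g_V$ and $\operatorname{tr}M_V-h$ increase with $\lambda^V$. So for large $V$, by (a), (3.2) and (3.3),
$$\operatorname{Var}g_V\le\operatorname{Var}h\le\operatorname{Cov}(h,\operatorname{tr}M_V)=\sum_{i\in S,\ l\in W\setminus V}C_{il}\le\sum_{i\in S,\ l\notin V}(a_l-a_i)^{-2}.$$
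The bound passes to $\omega$. Hence $g_V\to\omega(f)$ in $\omega$-probability as $V\uparrow I$. Any state $\omega'$ absolutely continuous with respect to $\omega$ therefore has $\omega'(f)=\lim\omega'(g_V)=\omega(f)$, so $\omega'=\omega$. ∎

Together with section 2, this proves the first assertion of Theorem 2.

## 6. Strong fields: the invariants.

### 6.1. The invariants determine the state.

**Lemma 4.** *Let $y^N$ and $\tilde y^N$ be rows on the same windows, with $y^N\to\omega$ and $m(\tilde y^N)\to m(\omega)$. Then $\tilde y^N\to\omega$ in each of the following cases.*

1. *$\tilde y^N-y^N$ has constant sign.*
2. *$\tilde y^N_j-y^N_j$ is monotone in $j$, and $\sigma(\tilde y^N)\to\sigma(\omega)$.*

*Proof.* In case 1, use (b) to couple the spectra $\lambda^S$ and $\tilde\lambda^S$ monotonically. The difference $m_0(a_S;\tilde\lambda^S)-m_0(a_S;\lambda^S)$ has constant sign, and its mean tends to $0$. Since $\lambda^S$ is tight and all $P_{0j}$ are positive, $\tilde\lambda^S-\lambda^S\to0$ in probability.

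In case 2, suppose that $h=\tilde y^N-y^N$ is nondecreasing; the other case is the same. For a tilt $a'$ with $a_0'=z$, put
$$\delta_N(z;a')=\bar m_0(a';\tilde y^N)-\bar m_0(a';y^N)=\int_0^1\sum_jP_{0j}(a';y^N+\tau h)\,h_j\,d\tau .$$
By (3.4), for $x_k\ge x_j$ the ratio $P_{0k}/P_{0j}$ depends on $z$ only through $H(a'\cup z;x\cup x_k)/H(a'\cup z;x\cup x_j)$. This is nondecreasing in $z$, because the $m_i$ increase with the spectrum. The probability vector $(P_{0j})_j$ thus increases stochastically with $z$, and
$$\delta_N(z;a')\ \text{is nondecreasing in }z.\tag{6.1}$$

First leave the other fields untilted. We have $\delta_N(0)\to0$ and $\int_0^1\delta_N\to0$. By (6.1), the transform $Ee^{zM_{00}}$ for $\tilde y^N$ converges on $[0,1]$ to that of $\omega$. So $M_{00}$ converges in law. Its limit has all exponential moments, so (c) gives $\delta_N(z;a)\to0$ for every real $z$.

By (3.3), tilting the other fields changes $\delta_N(z)$ by $O(z^{-2})$ as $|z|\to\infty$, uniformly in $N$. With (6.1), this gives $\delta_N(z;a')\to0$ for all $z$ and $a'$. By the symmetry of $H$, the same holds with any index $i$ in place of $0$. Lemma 2 concludes. ∎

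**Proposition 1.** *Let $c^N\to\omega$, with $c_j^N\to c_j\in[-\infty,\infty]$ for all $j$. Let $\tilde c^N$ have the same entrywise limits, the same limit of $m$ if $\nu\ge1$, and the same limit of $\sigma$ if $\nu=2$. Then $\tilde c^N\to\omega$.*

*Proof.* Reduce both sequences to a large closed window $V$, obtaining $y^N$ and $\tilde y^N$. The rows $y^N$ are bounded by Lemma 2. In particular the $c_j$ are finite if $\nu=0$, and exceed $-\infty$ if $\nu=1$.

The cut-offs $D^\pm$ that produce $y^N$ from $c^N$ may be taken to be extreme entries of $y^N$, so they are bounded. Applying the same cut-offs to $\tilde c^N$ gives a row within $o(1)$ of $y^N$. Replace $y^N$ by this row.

Now let $V$ grow slowly enough with $N$. By (5.4) and Lemma 2, $y^N\to\omega$, and it suffices to show that $\tilde y^N\to\omega$. The two rows are cut-off versions of the same row. They are equal if $\nu=0$ and ordered if $\nu=1$. If $\nu=2$, either they are ordered, or their intervals $[D^-,D^+]$ are nested, and then their difference is monotone. After splitting into subsequences, Lemma 4 applies. ∎

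Lemma 4 with constant rows $y^N$ gives the criterion for convergence to a scalar matrix. It also shows that $\sigma>0$ for a non-scalar pure state.

### 6.2. The state determines the invariants.

For $m$ and $\sigma$ this follows from Lemma 2. For $c$ we must show that the cut-offs cannot hide a level.

If the upper end diverges, let $D_k(c)$ be the largest entry of the row obtained by eliminating only the labels above $k$. Thus $D_k(c)\le c_k$.

Let $c^N\to\omega$, with $\omega$ non-scalar if $\nu=2$. We claim that
$$\lim_{k\to\infty}\ \liminf_N\ D_k(c^N)=+\infty .\tag{6.2}$$
Any row $y$ on $V$ satisfies $\max y\ge m(y)+L_V$. This proves (6.2) for $\nu=1$. For $\nu=2$, reduce to $[-s,k]$. For $s$ fixed and large, and $k\ge s$, the error in $\sigma$ is less than $\sigma(\omega)/2$. So for large $N$ the reduced row is not constant, and its largest entry is still $D_k$. Hence $D_k\ge m(c^N)+L_{[-s,k]}$, which proves (6.2).

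Write $c^N\preceq\tilde c^N$ if
$$\limsup_N\big[\bar m_0(a';c^N)-\bar m_0(a';\tilde c^N)\big]\le0$$
for every tilt with $a_0'=0$.

**Lemma 5.** *Let $c^N\preceq\tilde c^N$. If the upper end diverges, assume that $c^N$ satisfies (6.2). Then for every real $T$, the restrictions to the labels $\le0$ satisfy $(c^N\wedge T)_{\le0}\preceq(\tilde c^N)_{\le0}$.*

*Proof.* Suppose we delete finitely many fields with positive labels, together with as many top entries of each row, and redefine $L_W$ accordingly. The relation $\preceq$ persists. Indeed, by (3.6), the deletion is the limit of tilting these fields to $+\infty$, uniformly in $N$ and up to the same additive constant on both sides. It therefore suffices to prove the claim with some $k\ge0$ in place of $0$. This is immediate if $I$ is bounded above.

Otherwise choose $k$ with $a_k>0$. If the upper end diverges, require also that $D_k(c^N)\ge T$ for large $N$. Delete the fields $a_{k+1},\dots,a_R$. In the new field, reduce both rows at the top, down to the labels $\le k$.

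The second row is then at most $(\tilde c^N)_{\le k}$. We claim that the first is at least $(c^N\wedge T)_{\le k}$. At a convergent end this is clear. At a divergent end, the deletion does not decrease $m$, by (3.6), and the reduction preserves $m$. Since $m$ is strictly increasing in the row, the new cut-off is at least $D_k(c^N)$, which proves the claim.

For a fixed tilt of the labels $\le k$, the error of this reduction involves only the fields $a_l$ with $l>R$. It tends to $0$ as $R\to\infty$, uniformly in $N$. Hence $(c^N\wedge T)_{\le k}\preceq(\tilde c^N)_{\le k}$. ∎

**Proposition 2.** *Let $c^N\to\omega$, with $\omega$ non-scalar if $\nu=2$. Then each $c_j^N$ has a limit in $[-\infty,\infty]$ that depends only on $\omega$.*

*Proof.* Subtracting $a_j$ from the field changes $L_W$ by a convergent quantity, so we may take $j=0$. If the statement fails, there are two sequences tending to $\omega$, and reals $T'<T$, with $\tilde c_0^N<T'<T<c_0^N$ for all $N$.

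By Lemma 2, $c^N\preceq\tilde c^N$. By (6.2) and Lemma 5, $(c^N\wedge T)_{\le0}\preceq(\tilde c^N)_{\le0}$.

The numbers $m((\tilde c^N)_{\le0})$ are bounded above. To see this, reduce $\tilde c^N$ at the top, down to a large fixed label $k$. By (6.2) this leaves the entries with labels $\le0$ unchanged, and $m$ stays bounded. Deleting the labels $1,\dots,k$ then raises $m$ by at most $L_{[0,k]}$, by the left inequality in (3.6).

Suppose the lower end diverges. The reduction of $(\tilde c^N)_{\le0}$ to $[-k,0]$ has smallest entry at most $m((\tilde c^N)_{\le0})+L_{[-k,0]}$. This tends to $-\infty$ with $k$, uniformly in $N$, which is the mirror image of (6.2).

So in all cases the mirror image of Lemma 5 applies to the field $(a_l)_{l\le0}$. It leaves rows of length one, and gives
$$\limsup_N\big[c_0^N\wedge T-\tilde c_0^N\vee T'\big]\le0 .$$
This says $T\le T'$, a contradiction. ∎

Propositions 1 and 2 show that the invariants are well defined and complete, and they give the convergence criterion. For $\nu=2$, (6.2) and its mirror image also show that $c_j\to\pm\infty$ as $j\to\pm\infty$.

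### 6.3. The range of the invariants.

**Case $\nu=0$.** We have seen that the $c_j$ are finite. For any finite $c$, the rows $c|_W$ are tight by Lemma 2, so $c$ occurs.

**Case $\nu=1$.** We have seen that $c_j>-\infty$. Let $m_W^*$ be the supremum in the definition of $m^*$. Reduction gives $m_W^*\le m_V^*+\varepsilon(V)$ for large $V\subset W$. So the limit exists, and $m^*\le m_V^*+\varepsilon(V)$. Reducing to $V$ a sequence of rows with invariants $(c,m)$ gives $m\le m_V^*+\varepsilon(V)$. Hence $m\le m^*$ is necessary.

Let $m<m^*$. For large $W$ choose $D_W$ with $m(c|_W\wedge D_W)=m$. Then $D_W\ge m+L_W\to\infty$. The reductions to $V$ have the form $c|_V\wedge D$, with mean within $\varepsilon(V)$ of $m$. For large $V$ we have $m+\varepsilon(V)<m_V^*$, so these rows are bounded. By Lemma 2 there is a limit point, and its invariants are $(c,m)$.

Let $m=m^*$ be real. If $c$ is finite, the rows $c|_W$ have bounded reductions and give the required state. If some $c_j=\infty$, then by (3.7) we can take $D_W\to\infty$ so fast that $m(c|_W\wedge D_W)\to m^*$ while $EM_{jj}\to\infty$. These rows do not converge, so by Proposition 1 no state has invariants $(c,m^*)$.

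**Case $\nu=2$.** Let $\sigma_W^*$ be the supremum in the definition of $\sigma^*$. As before, reduction shows that the limit exists, that $\sigma^*\le\sigma_V^*+\varepsilon(V)$, and that $\sigma\le\sigma^*$ is necessary.

Consider the clamps of $c|_W$ with mean $m$. Two of them that are ordered are equal, so the family is nested. By (6.1), $\sigma$ is nondecreasing from narrower to wider clamps. Any member can be shrunk continuously to the constant row within the family, by raising $D^-$ to $m+L_W$ and adjusting $D^+$. So $\sigma$ takes every value in $[0,\sigma_W^*)$.

Let $0<\sigma<\sigma^*$. For large $W$ choose a clamp with invariants $(m,\sigma)$. If $V$ is large, then $\sigma+\varepsilon(V)<\sigma_V^*$. The reductions to $V$ are therefore all narrower than one fixed clamp, so they are bounded.

By Lemma 2 there is a limit point, which is non-scalar. Its spectrum is $c$, cut off at the limits of $D^\pm$. This spectrum tends to $\pm\infty$ at the two ends, so both limits are infinite and the spectrum is $c$.

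If $c$ is finite, the clamps of $c|_V$ with mean $m$ are bounded in any case, since their gaps are at most those of $c$. So $\sigma=\sigma^*$ occurs as well, when it is positive. This completes the proof of Theorem 2. ∎

If $\nu=2$ and some $c_j$ is infinite, Proposition 1 shows that a finite positive $\sigma^*$ occurs exactly when clamps approaching the supremum form a tight sequence. We have not made this criterion more explicit.

## 7. Examples.

**The gaussian ensemble.** The model of [2] is $M=A+G$. By Theorem 1 it is pure if and only if $\sum(1+a_i^2)^{-1}=\infty$. For $a_i=i^\alpha$, with $i\ge0$ and $\alpha>0$, there are three regimes:

* for $\alpha\le\frac12$, the pure states are given by (1.2);
* for $\frac12<\alpha\le1$, they are labelled by $(c,m)$;
* for $\alpha>1$, they are labelled by $c$ alone.

The last regime is the analogue of the lattice results [7,8].

**The equispaced field.** The case $a_i=i$, $i\ge0$, gives an independent check of Theorem 2. The weight of the pattern is $\exp(-\sum_{k<N}|\lambda^k|)$, which is the Jacobian of $\lambda\to e^{-\lambda}$. This is the change of variables noted in [6]. It turns a state into an invariant law on positive definite matrices. By [5], a pure state then has
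$$e^{-M_{00}}=\gamma+\sum_j\beta_j|\xi_j|^2,\qquad\beta_j=e^{\gamma_E-c_j},$$
where $\gamma_E$ is Euler's constant and the $\xi_j$ are independent standard complex gaussians.

The condition $m\le m^*(c)$ becomes $\gamma\ge0$. Equality is excluded when only finitely many $\beta_j$ are nonzero, since the matrix would not be positive definite.

**States with the same spectrum.** Let the top entry $c_n$ of a row tend to $+\infty$, with $a_n>1$. The leading term of (3.1) shows that, for $0\le z\le1$, the contribution of the label $n$ to $\bar m_0(z)$ tends to
$$\frac1{a_n-z}-\frac1{a_n}.$$
This vanishes at $z=0$ and is positive for $z>0$. The same holds at the lower end.

Hence, if a finite sequence $c$ grows fast enough, $m(c|_W)$ converges along a sequence of windows while $\sigma(c|_W)$ stays away from $0$. For $\nu=1$ this gives $m^*(c)>-\infty$, and for $\nu=2$ it gives $\sigma^*(c,m)>0$ at the limiting $m$. So every strong field with $\nu\ge1$ has a continuum of pure states with the same renormalized spectrum.

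## 8. Conclusion.

For a fixed diagonal field, the structure of the infinite ensembles depends on two series. The series $\sum(1+a_i^2)^{-1}$ decides whether the pure states are gaussian–Wishart sums or have frozen levels. In the second case, the series $\sum1/|a_i|$ at each end decides whether an extra parameter must be added to the spectrum.

The extra parameters come from (5.2). Seen from a fixed corner, raising a distant field and raising the highest level have proportional effects, up to a relative error of order $1/a_n$. The distant levels at a divergent end therefore act through a single number.

We have not addressed the local level statistics of (1.1) when the field is scaled with $N$. The argument also uses (3.1) in an essential way, so it does not cover real symmetric or quaternionic matrices.
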